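# Patch Races on Attack Graphs: Limits on Reducing Partially-Observable Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security games built from attack graphs are large, and the defender rarely sees every attack step. Khakpour and Parker proposed merging hidden steps into single probabilistic steps, which removes partial observation and shrinks the game. We study how far such reductions can go on *patch races*. Here the players alternately try to exploit and to patch $n$ vulnerabilities, exploits have no other prerequisites, and no exploit is undone. Let every attempt succeed with probability $\delta$, with $1/\delta$ given in unary. Under full observation, the value is within $\delta\sqrt{n/2}$ of a static probability that can be estimated by sampling. The exponent is optimal: for every $\alpha<1/2$, approximating the value is PSPACE-complete on races with $\delta\le n^{-\alpha}$. If some exploits are hidden and the defender observes only states, the problem is EXPTIME-complete for every $\alpha$, although all defense triggers are observable. Hence, unless PSPACE = EXPTIME, no polynomial-time transformation into perfect games of polynomial duration preserves the value, even approximately.

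## 1 Introduction

An administrator who learns of many vulnerabilities cannot fix them all at once, and an attacker cannot exploit them all at once. The risk to the network depends on who reaches which vulnerability first. An attack graph records which combinations of exploits lead to the attacker's goal, and a stochastic game on that graph describes the race.

Khakpour and Parker [1] construct such games automatically and allow some attack steps to be unobservable. For games whose defense triggers are observable (ODT games), they replace each sequence of hidden steps by one step whose probability is a product. They also propose this as a state reduction for perfect games. *This leaves open how much of the game any efficient reduction can remove, and whether observable triggers make hidden steps harmless.*

Two classical results mark the extremes for perfect games. If the players alternately claim variables of a monotone formula, finding the winner is PSPACE-complete [3]. If a fair coin decides who claims the next variable, the value is the probability that a random assignment satisfies the formula [2]. *Security games lie between these cases, since turns alternate but attempts can fail.*

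In this paper, we locate the boundary between the two cases and show that hiding exploits destroys the easy one. We work with patch races, a subclass of ODT games with alternating turns, no exploit prerequisites and no revocation of exploits. Lower bounds for this subclass carry over to ODT games in general.

Our contributions are: (i) a static estimate of the value of a perfect patch race, with an explicit error bound; (ii) a proof that approximation becomes PSPACE-hard once the common success probability exceeds $n^{-1/2}$ by a polynomial factor; and (iii) a proof that, with hidden exploits and state-based observation, approximation is EXPTIME-hard whatever the common success probability is.

Section 2 gives preliminaries and Section 3 defines patch races. Sections 4 and 5 present the constructions for full and partial observation, and Section 6 states the theorems. Sections 7–9 contain a discussion, related work and conclusions. The proofs are in the appendix.

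## 2 Preliminaries

### 2.1 Standard Results

We use three known facts.

- In finite turn-based stochastic reachability games of perfect information, both players have optimal memoryless strategies [5].
- The value of a finite zero-sum game tree with perfect recall is computable in time polynomial in the size of the tree [6].
- Truth of quantified Boolean formulas (QBFs) with a CNF matrix is PSPACE-complete [7].

We write $[P]$ for the truth value of a statement $P$.

### 2.2 Circuit Games

**Definition 1 (One-Sided Circuit Game).** A *one-sided circuit game* $\Gamma$ consists of a Boolean circuit $C(\beta_1,\dots,\beta_N)$ and a kind for each bit: *defense*, *public* or *secret*. The bits are chosen in order. The defender chooses the defense bits and the attacker chooses the others. The attacker sees all earlier bits, and the defender sees all earlier bits except the secret ones. The attacker wins if $C(\beta)=1$.

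The next lemma adapts the refereed games of Feige and Kilian [4]. We include a proof because we need a version in which only one player has secrets.

**Lemma 1.** *For every language $\mathcal L\in\mathrm{EXPTIME}$ and $\varepsilon>0$, a polynomial-time algorithm maps each word $w$ to a one-sided circuit game such that the following holds. If $w\in\mathcal L$, the attacker has a randomized strategy that wins with probability at least $1-\varepsilon$ against every opponent. If $w\notin\mathcal L$, the defender has one.*

Proof. See Appendix C.

## 3 Formalized Patch Races

**Definition 2 (Patch Race).** A *patch race* with vulnerabilities $1,\dots,n$ and hidden set $H\subseteq\{1,\dots,n\}$ is the following security game.

- Vulnerability $i$ has a primitive capability $\mathsf{vul}_i$ and an exploit rule $\mathsf{vul}_i\vdash e_i$, which succeeds with probability $p_i\in(0,1]$.
- The other rules are *propagation rules*. They derive further capabilities, including $\mathsf{goal}$, from the $e_i$ and from each other, and they always succeed.
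- While $\mathsf{vul}_i$ holds, the defender may try to patch $i$. This makes $\mathsf{vul}_i$ false with probability $q_i\in(0,1]$ and leaves $e_i$ unchanged.
- Turns alternate, starting with the attacker. Either player may idle.
- The attacker sees the whole history. The defender has perfect recall, and his observation is a function of the state, as in [1, Eq. (1)]. He sees the turn, the goal, every $\mathsf{vul}_i$, and $e_i$ for $i\notin H$. In particular, he does not see failed exploits.

The race is *perfect* if $H=\emptyset$, and *$\delta$-uniform* if all $p_i$ and $q_i$ equal $\delta$.

The only defense triggers are the $\mathsf{vul}_i$, so every patch race is an ODT game. A vulnerability is *open* if it is neither exploited nor patched.

**Value.** The value $\mathrm{val}$ is the infimum over defender strategies of the supremum over attacker strategies of the probability of reaching $\mathsf{goal}$. Strategies may randomize.

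Let $f$ be the monotone Boolean function that tells whether $\mathsf{goal}$ is derivable from a set of exploits. Propagation cannot be blocked, so the attacker can leave it until the end. The payoff is therefore $f$ of the set she eventually exploits, and it does not matter which propagated capabilities are observable.

Every monotone circuit can serve as $f$: an AND gate is a rule, and an OR gate is a capability with several rules. We freely use threshold gates, which have monotone circuits of polynomial size. In a perfect race we may also let the defender see failed attempts, since memoryless strategies are optimal.

**Definition 3 (Static Risk).** Let $\pi_i=p_i/(p_i+q_i)$. The *static risk*, written $\mathrm{risk}$, is the probability that $f=1$ when each $i$ is exploited independently with probability $\pi_i$.

**Example 1.** Take two hidden vulnerabilities and the observable rule $e_1,e_2\vdash\mathsf{goal}$, with $p_i=p=10^{-4}$ and $q_i=q=10^{-6}$. The transformation of [1] produces one step with guard $\mathsf{vul}_1\wedge\mathsf{vul}_2$ and probability $p^2$. By patching vulnerability 1, the defender holds the attacker to $p^2/q=0.01$ in the transformed game. However, Theorem 1 below gives $\mathrm{val}\ge(100/101)^2-10^{-5}>0.98$.

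The soundness theorem in the arXiv version of [1] therefore needs a further hypothesis. Its proof treats a run of hidden steps as uninterrupted, which an alternating scheduler does not ensure.

**Moves.** In a $\delta$-uniform race, attach to every turn an independent coin that shows heads with probability $\delta$. An exploit or patch attempt succeeds exactly on heads, and an idle player can toss the coin privately. A turn with heads is called a *move*. The order in which the players get moves does not depend on their strategies.

## 4 Fully-Observable Patch Races

After one player moves, the other is slightly more likely to move next, with bias $\gamma=\delta/(2-\delta)$. We accumulate this bias over many vulnerabilities until it lets a player set one variable of a formula.

Let $\Phi$ be a QBF with $N$ variables and a CNF matrix. For a constant $c$ depending only on the desired error $\varepsilon$, put
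$$B=\lceil cN^3/\gamma\rceil,\qquad \Delta=8N^2B,\qquad k=\lceil 12\Delta/\gamma\rceil .$$

**Blocks.** Variable $j$ has a block of $k$ pairs of vulnerabilities. The *owner* of the block is the attacker if the variable is existential, and the defender otherwise. A player *takes* an open vulnerability by exploiting or patching it. Write the outcome of pair $r$ as $(a_r,b_r)\in\{\pm1\}^2$, where $+1$ means taken by the owner. A vulnerability that stays open counts as the defender's. Define
$$Z_0=-\sum_r a_rb_r,\qquad Z_1=\sum_r a_r(1+b_r),\qquad Y_0=Z_0-3\Delta,\qquad Y_1=Z_1+\Delta .$$
We will show that the owner can make either of $Y_0,Y_1$ large, while the opponent can prevent both from being large.

The literal "variable $j$ equals $b$" gets the score $\ell_{j,b}=Y_b$ if the attacker owns block $j$, and $\ell_{j,b}=-Y_{1-b}$ otherwise.

**Attack Goal.** Let $X_j$ be the number of exploited vulnerabilities of block $j$ minus the number of unexploited ones, and let
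$$W=\sum_{j=1}^N 2(N+1-j)X_j .$$
The function $f$ is the matrix of $\Phi$ with each literal replaced by $[W+\ell_{j,b}\ge0]$. The weights in $W$ make earlier blocks more urgent.

Exploiting one more vulnerability raises $W$ by at least 4 and changes $\ell_{j,b}$ by at most 4. So $W+\ell_{j,b}$ is a sum, over pairs, of monotone integer functions of two bits, each of magnitude $O(N)$. Splitting these functions into level sets gives a threshold gate over monotone gates. Hence $f$ has a monotone circuit of polynomial size.

## 5 One-Sided Partially-Observable Patch Races

The second construction makes no use of the bias, so it works for every $\delta$. Its unit is a *tribe*, a conjunction of many hidden exploits. One well-placed patch disables a tribe, but the defender does not know which tribe is under attack.

Let $\Gamma$ be a one-sided circuit game with $N$ bits. Give each public or secret bit one block, and each defense bit $R=\lceil\log_2(4N/\varepsilon)\rceil$ blocks. Number the blocks $1,\dots,J$ in the order of the bits. Let $K$ be the least power of two above $cJ^2$, for a large constant $c=c(\varepsilon)$, and put
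$$s=K^5,\qquad m=sK=K^6,\qquad \Delta=m/100 .$$

**Tribes and Scores.** Each block has $m$ disjoint tribes, each with $s$ hidden vulnerabilities. In the block of a public bit, each tribe also has one observable vulnerability, its *flag*. A tribe is *complete* if all its vulnerabilities are exploited.

The *score* of a set of tribes is $s$ times the number of complete tribes, plus the number of exploited flags. Let $D_j$ be the total score of blocks $1,\dots,j$ minus $jm$, and let $D_0=0$.

**Signals.** Each bit has two monotone signals $U_0,U_1$.

- *Defense bit.* Split each of its $R$ blocks into equal halves, numbered 0 and 1. The signal $U_b$ holds if, in some block, half $b$ has at least $0.7K$ complete tribes.
- *Public bit.* The signal $U_0$ holds if at least $0.4m$ flags are exploited. The signal $U_1$ holds if at least $0.7K$ tribes are complete.
- *Secret bit.* Identify the tribes with the plane $\mathbb F^2$, where $\mathbb F$ is the field with $K^3$ elements. Split the slopes in $\mathbb F$ into two equal classes, numbered 0 and 1. The signal $U_b$ holds if some line with slope in class $b$ contains at least $0.7K$ complete tribes.

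**Attack Goal.** Push the negations of $C$ to its inputs, and replace the literal "$\beta_i=b$" by the signal $U_{i,b}$ of bit $i$. Call the resulting monotone circuit $C^+$, and set
$$f=\Big[\max_j D_j>\Delta\Big]\ \vee\ \Big(\Big[\min_j D_j\ge-\Delta\Big]\wedge C^+(U)\Big).$$
Intuitively, each block lasts about $m$ moves of each player. The tests on $D_j$ make a player who works ahead on later blocks lose.

## 6 Soundness and Complexity

**Theorem 1.** *Every perfect patch race satisfies*
$$|\mathrm{val}-\mathrm{risk}|\le\sqrt{\tfrac12\textstyle\sum_i p_iq_i}\,.$$
*The lower bound on $\mathrm{val}$ holds for every hidden set.*

Proof. See Appendix A.

**Theorem 2.** *Fix $\varepsilon>0$. Given a QBF $\Phi$ with $N$ variables and a rational $\delta\in(0,1]$, Section 4 yields a perfect $\delta$-uniform race with $n=O(N^6/\delta^2)$, in time polynomial in the input length and $1/\delta$. Its value is at least $1-\varepsilon$ if $\Phi$ is true, and at most $\varepsilon$ otherwise.*

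Proof. See Appendix B.

**Example 2.** For $\Phi=\exists x.\neg x$ and $\varepsilon=0.01$, we get $n=O(\delta^{-2})$, $\mathrm{val}\ge0.99$ and $f=[W+Z_0\ge3\Delta]$. Under the static distribution, $W+Z_0$ has mean 0 and variance $9k$. The choice of $c$ ensures $B^2\ge36k$, so Chebyshev's inequality gives $\mathrm{risk}\le k/\Delta^2<0.01$. The static estimate can thus fail completely once $\delta\sqrt n$ is a large constant.

**Theorem 3.** *Fix $\mathcal L\in\mathrm{EXPTIME}$ and $\varepsilon>0$. A polynomial-time algorithm maps each word $w$ to an attack graph and a hidden set such that, for every $\delta\in(0,1]$, the $\delta$-uniform race has value at least $1-\varepsilon$ if $w\in\mathcal L$, and at most $\varepsilon$ otherwise.*

Proof. See Appendix D.

The *approximation problem* asks to distinguish $\mathrm{val}\ge2/3$ from $\mathrm{val}\le1/3$ in a $\delta$-uniform race, where $1/\delta$ is an integer written in unary.

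**Corollary 1.** *The approximation problem has the following complexity.*

| Races | Restriction | Complexity |
|---|---|---|
| Perfect | $\delta\le 1/(10\sqrt n)$ | randomized polynomial time |
| Perfect | $\delta\le n^{-\alpha}$, any fixed $0\le\alpha<1/2$ | PSPACE-complete |
| With hidden exploits | $\delta\le n^{-\alpha}$, any fixed $\alpha\ge0$ | EXPTIME-complete |

A *perfect game of polynomial duration* is a turn-based stochastic game of perfect information that is described by circuits and ends within a number of steps written in unary.

**Corollary 2.** *Fix $\varepsilon>0$. Unless PSPACE = EXPTIME, no polynomial-time algorithm transforms every uniform patch race (with $1/\delta$ in unary) into a perfect game of polynomial duration while changing the value by at most $1/2-\varepsilon$.*

Proof of both corollaries. See Appendix E.

## 7 Discussion

When $\sum_i p_iq_i$ is small, Theorem 1 reduces a perfect race to a calculation with no game states at all. A conjunction of exploits is then summarized by a product, as in [1], but the factors are the $\pi_i$ and not the $p_i$. Theorem 2 shows where efficient reductions must stop, unless PSPACE has efficient algorithms. Theorem 3 applies even to races whose fully observed versions are solved by sampling.

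The lower bounds are worst-case statements, and their attack graphs contain large counting circuits. They do not cover restricted shapes such as attack trees. The proof of Theorem 3 uses the fact that a failed attempt on a flag leaves no trace, so we make no claim for defenders who also see failed attempts. Corollary 2 does not exclude perfect games with exponentially long plays.

## 8 Related Work

**Games on Attack Graphs.** Our model is a subclass of that of Khakpour and Parker [1], with idling made explicit. Static probabilistic metrics for attack graphs were studied by Wang et al. [8]. Tan, Chin and Ling [9] give index policies for an attacker on series-parallel graphs against a defense allocated in advance, and prove weak NP-hardness when parallel conjunctions are added. In a patch race, both players act throughout the attack.

**Random-Turn Games.** Peres, Schramm, Sheffield and Wilson [2] proved the exact formula for independent random turns by a strategy-copying argument. Theorem 1 adapts their idea to alternating attempts with unequal probabilities. Schaefer [3] proved hardness for $\delta=1$. Later work treats efficient random-turn strategies [10] and randomized control on explicit graphs [11]. The constant $\delta/(2-\delta)$ also appears in work on impartial games with failed moves [12]. We know of no earlier result that locates the transition between [2] and [3].

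**Partial Observation.** That hidden information raises the complexity of games goes back to Reif [13], and algorithms for one-sided stochastic games are given in [14]. Feige and Kilian [4] proved EXPTIME-hardness for short games with a general referee and private messages. There the referee dictates the order of play, and the perfect-information version is already PSPACE-complete. Theorem 3 obtains EXPTIME-hardness with a monotone goal, one success probability and no prescribed order of vulnerabilities, in a regime where the perfect version is easy. Clemens et al. [15] study Maker–Breaker games on graphs against an invisible Breaker. The term "tribe" comes from Ben-Or and Linial [16].

## 9 Conclusions

We showed that uniform perfect patch races pass from a static probability to PSPACE-completeness at success probability $n^{-1/2+o(1)}$. With hidden exploits and state-based observation, approximation is EXPTIME-complete on both sides of this threshold. Observable defense triggers alone therefore do not make hidden steps cheap to remove. It remains open whether Theorem 3 survives when failed observable exploits are reported, and what happens on attack trees.

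## References

[1] N. Khakpour, D. Parker. Partially-observable security games for automating attack-defense analysis. arXiv:2211.01508, 2022. A later version appeared at SEFM 2024.

[2] Y. Peres, O. Schramm, S. Sheffield, D. B. Wilson. Random-turn Hex and other selection games. *Amer. Math. Monthly* 114, 2007.

[3] T. J. Schaefer. On the complexity of some two-person perfect-information games. *J. Comput. Syst. Sci.* 16, 1978.

[4] U. Feige, J. Kilian. Making games short. STOC 1997.

[5] A. Condon. The complexity of stochastic games. *Inf. Comput.* 96, 1992.

[6] D. Koller, N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games Econ. Behav.* 4, 1992.

[7] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC 1973.

[8] L. Wang, T. Islam, T. Long, A. Singhal, S. Jajodia. An attack graph-based probabilistic security metric. DBSec 2008.

[9] R. K. M. Tan, H. H. Chin, C. K. Ling. Security games on series-parallel attack graphs with adaptive attackers. arXiv:2608.21259, 2026.

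[10] A. Ferber, M. Krivelevich, G. Kronenberg. Efficient winning strategies in random-turn Maker-Breaker games. arXiv:1408.5684, 2014.

[11] S. Bahmani et al. The complexity of games with randomised control. arXiv:2601.07775, 2026.

[12] R. Sánchez Galán, Y. Xu. A remoteness formula for generalized Wythoff games. arXiv:2610.30427, 2026.

[13] J. H. Reif. The complexity of two-player games of incomplete information. *J. Comput. Syst. Sci.* 29, 1984.

[14] K. Horák, B. Bošanský, V. Kovařík, C. Kiekintveld. Solving zero-sum one-sided partially observable stochastic games. arXiv:2010.11243, 2020.

[15] D. Clemens, F. Hamann, M. Mikalački, Y. Mogge, M. Stojaković. Maker playing against an invisible Breaker. arXiv:2507.22519, 2025.

[16] M. Ben-Or, N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS 1985.

## Appendix

### A. Proof of Theorem 1

Draw in advance independent geometric variables $A_i$ and $G_i$ with parameters $p_i$ and $q_i$. They are the numbers of attempts needed to exploit and to patch $i$. Put $\rho_i=p_iq_i/(p_i+q_i)$. Then
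$$\Pr(A_i<G_i)=\frac{p_i(1-q_i)}{p_i+q_i-p_iq_i}\ge\pi_i-\rho_i,\qquad \Pr(A_i>G_i)=\frac{q_i(1-p_i)}{p_i+q_i-p_iq_i}\ge1-\pi_i-\rho_i .$$

Let the defender answer every failed exploit by trying to patch the same vulnerability. If $i$ is exploited, his $A_i-1$ answers all failed, so $A_i\le G_i$. These events are independent and have probabilities at most $\pi_i+\rho_i$.

Let the attacker try the vulnerability that the defender has just tried if it is open, and any open vulnerability otherwise. Almost surely none stays open. If $i$ is patched while open, her $G_i-1$ answers all failed, so $A_i\ge G_i$. She therefore exploits every $i$ with $A_i<G_i$. This strategy is available for every hidden set.

Since $f$ is monotone, the two strategies bound $\mathrm{val}$ by the expectations of $f$ under the product measures with means $\pi_i\pm\rho_i$. Relative entropy is at most the $\chi^2$-divergence and is additive over coordinates. So each of these measures has relative entropy at most
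$$\sum_i\frac{\rho_i^2}{\pi_i(1-\pi_i)}=\sum_i p_iq_i$$
with respect to the static distribution. Pinsker's inequality gives the theorem. ∎

### B. Proof of Theorem 2

Theorem 2 follows from Lemmas 3 and 4. Let $\sigma_t=1$ if the $t$-th move is the attacker's and $\sigma_t=-1$ otherwise. Put $\sigma_0=-1$ and $\xi_t=\sigma_t+\gamma\sigma_{t-1}$. A sequence of moves is *$B$-balanced* if $|\sum\sigma_t|\le B$ on each of its intervals.

**Lemma 2.** *Fix $T$ consecutive move indices and $B\ge3$. Let $c_t\in\{0,1\}$ be determined by the history up to move $t-1$. Except with probability $2e^{-B^2/(18T)}$, all partial sums of $\sum c_t\xi_t$ have absolute value at most $B/3$. If this holds with all $c_t=1$, the moves are $B$-balanced.*

Proof. The player who has the turn gets the next move with probability $1/(2-\delta)$. Hence $\sigma_t$ has conditional mean $-\gamma\sigma_{t-1}$, and the $\xi_t$ are martingale differences whose conditional range has length 2. The maximal Azuma–Hoeffding inequality gives the first claim. The second follows from
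$$\sum_{t=u}^v\xi_t=(1+\gamma)\sum_{t=u}^v\sigma_t+\gamma(\sigma_{u-1}-\sigma_v),$$
which gives $|\sum_{t=u}^v\sigma_t|\le 2B/3+1\le B$. ∎

In the *ordered game*, every move must take an open vulnerability of the first unfinished block.

**Lemma 3.** *In each block of the ordered game, each of the following can be guaranteed, except with probability $6e^{-B^2/(36k)}$:*

*(a) $Z_0\ge\gamma k/3-5B$, by the owner;*

*(b) $Z_1\ge-2B$, by the owner;*

*(c) $Z_0+Z_1\le B$, by the opponent.*

Proof. Number the $2k$ moves of the block from 1, and orient the signs so that $\sigma_t=1$ for the owner. We apply Lemma 2 at most three times. The first application makes the moves $B$-balanced.

**Case (c).** We have $Z_0+Z_1=\sum_r a_r$. The opponent takes $a$-vulnerabilities while any is open. Then $\sum_r a_r$ is at most the sum of $\sigma_t$ up to the move that takes the last of them, which is at most $B$.

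For the other cases, give open vulnerabilities the value 0, so that the statistic $Z\in\{Z_0,Z_1\}$ starts at 0. The *stake* of an open vulnerability is its current coefficient in $Z$. The owner always takes one of maximal stake. Let $M_t$ be the maximal stake before move $t$. That move changes $Z$ by $\sigma_tM_t+d_t$, where $d_t=0$ for the owner, and $d_t\ge0$ is $M_t$ minus the chosen stake for the opponent. A pair is *fresh* if both its members are open.

**Case (b).** The stakes of $a_r$ and $b_r$ are $1+b_r$ and $a_r$. The owner never takes $b_r$ in a fresh pair, so all stakes lie in $\{-1,0,1\}$. We have $M_t=1$ while a fresh pair remains, and afterwards no stake changes. So $M_t$ is non-increasing, and $Z_1\ge\sum\sigma_tM_t\ge-2B$.

**Case (a).** Members of fresh pairs have stake 0. Any other open vulnerability is *hot* (stake 1) if the opponent has its partner, and *cold* (stake $-1$) if the owner has. An *opening* is a move in a fresh pair. Let $\tau$ be the last opening. As in case (b), the moves after $\tau$ contribute at least $-2B$. For $t\le\tau$ we have $M_t\in\{0,1\}$.

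Among the opponent's moves up to $\tau$, let $O$ count the openings, $E$ the openings made while something is hot, and $Q$ the moves on cold vulnerabilities. Then $\sum_{t\le\tau} d_t\ge E+Q$.

Let $I=\{t\le\tau:M_t=1\}$. At least $O-1$ indices in $I$ follow a move of the opponent. An index in $I$ follows a move of the owner only if that move lowered the number of hot vulnerabilities from a value of at least 2. This number rises to such a value exactly $E$ times, so there are at most $E$ such indices. By Lemma 2, the moves up to $\tau$ contribute
$$\sum_{t\in I}\xi_t-\gamma\sum_{t\in I}\sigma_{t-1}+\sum_{t\le\tau}d_t\ \ge\ -B+\gamma(O-1-E)+E+Q\ \ge\ \gamma(O+Q)-B-1 .$$

Let $I'$ be the set of $t\le\tau$ that follow an opening by the owner, so $|I'|\ge k-O-1$. Nothing is hot at these times, so each opponent move in $I'$ is counted by $O+Q$. Lemma 2 gives $\sum_{I'}\sigma_t=\sum_{I'}\xi_t-\gamma|I'|\le B$. Thus $O+Q\ge(|I'|-B)/2$, and so $3(O+Q)\ge k-1-B$. Adding the contributions gives $Z_0\ge\gamma k/3-5B$. ∎

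**Lemma 4.** *Any winning probability that a player can guarantee in the ordered game can also be guaranteed in the race.*

Proof. Let $i$ lie in an earlier block than $i'$. Giving the attacker $i$ instead of $i'$ raises $W$ by at least 4. It changes each $\ell_{j,b}$ by at most 4, since that score depends on one block. So either player weakly prefers holding $i$ to holding $i'$.

The player $P$ runs an imagined ordered game and maintains a permutation $\phi$ of the vulnerabilities, initially the identity. There are two invariants.

1. The map $\phi$ sends imagined open vulnerabilities to open ones, and the imagined holdings of $P$ to real holdings of $P$.
2. For every completion $y$ of the imagined position, the image of $y$ under $\phi$ is at least as good for $P$ as $y$.

When the ordered strategy asks for $i$, the player $P$ tries $\phi(i)$. Suppose that the opponent takes $\phi(i')$, where $i'$ is imagined open. If $i'$ is in the current block, $P$ records that move. Otherwise $P$ records an opponent move on some imagined open $i$ in the current block, and swaps $\phi(i)$ with $\phi(i')$.

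After the swap, the new image of a completion $y$ is the old image of $y$ with coordinates $i,i'$ exchanged. This exchange gives a completion of the old position. It weakly helps $P$, because $y$ gives $i$ to the opponent. So both invariants persist.

On a turn in which the opponent does not try the image of an imagined open vulnerability, $P$ tosses a private $\delta$-coin. On heads, $P$ records an arbitrary legal opponent move, which also preserves the invariants. The imagined play is thus a play of the ordered game. By the invariants and monotonicity, the real outcome is at least as good for $P$. ∎

**Proof of the theorem.** Since $k\le97N^2B/\gamma$, we have $B^2/(36k)\ge cN/3492$. Choose $c$ so that $6Ne^{-cN/3492}\le\varepsilon$ for all $N\ge1$. Except with probability $\varepsilon$, the guarantees of Lemma 3 then hold in all blocks, and each block is $B$-balanced. In that case
$$|W|\le N(N+1)B<\Delta-5B .$$

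Since $\gamma k/3\ge4\Delta$, the owner obtains $Y_b\ge\Delta-5B$ for a value $b$ of its choice. The opponent obtains $Y_0+Y_1\le B-2\Delta$, and so $Y_b\le-(\Delta-5B)$ for some $b$.

Suppose that $\Phi$ is true. After each block $j$ the attacker has a value $\beta_j$ with $\ell_{j,\beta_j}\ge\Delta-5B$. She chooses it in her own blocks, following a winning strategy for $\Phi$, and reads it off in the others. Then $\beta$ satisfies the matrix, and $f=1$.

Suppose that $\Phi$ is false. The defender likewise builds a falsifying assignment $\beta$ with $\ell_{j,1-\beta_j}\le-(\Delta-5B)$ for all $j$, and $f=0$.

Lemma 4 transfers both guarantees to the race. Finally, $n=2kN=O(N^6/\delta^2)$ because $\gamma\ge\delta/2$. ∎

### C. Proof of Lemma 1

Take a one-tape machine for $\mathcal L$ that runs for $T=2^\mu$ steps on a cyclic tape with cells $\{0,1\}^\mu$, where $\mu$ is polynomial in $|w|$. Encode cell contents, including the head and the state, in a field $\mathbb K$ of polynomial size with $|\mathbb K|>1+\mu^2/\varepsilon$. Each cell of row $t+1$ is a fixed function of three cells of row $t$. We arrange that cell $0$ of row $T$ holds a symbol $\mathsf{rej}$ exactly when $w\notin\mathcal L$.

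Let $P_t:\mathbb K^\mu\to\mathbb K$ be the multilinear extension of row $t$. A *claim* $(z,v)$ on row $t$ asserts that $P_t(z)=v$. The game has three parts. The first player to violate a stated condition loses, and the circuit checks this at the end.

**Bisection.** Start with $(i,j)=(0,T)$ and the claim $(0,\mathsf{rej})$ on row $j$. While $j-i>1$, let $t=(i+j)/2$ and proceed as follows.

1. The attacker secretly chooses an affine map $\lambda_t:\mathbb K\to\mathbb K^\mu$ and a univariate polynomial $g_t$ of degree at most $\mu$.
2. The defender announces $r_t\in\mathbb K$, and the attacker announces $z=\lambda_t(r_t)$.
3. The defender announces $v$, and the attacker announces whether $v=g_t(r_t)$.
4. If so, set $i=t$. Otherwise set $j=t$ and make $(z,v)$ the current claim.

**Descent.** Treat the coordinates $z_l$ of the current claim $(z,v)$ in turn. The defender gives values $v_0,v_1$ for the points with that coordinate set to 0 and 1, subject to $v=(1-z_l)v_0+z_lv_1$. The attacker selects one as the new claim. This ends with a claim on one cell of row $j$.

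The defender then gives three symbols for the cells of row $i$ that determine this cell, and they must produce the claimed value. The attacker selects one, giving a claim $(u,v)$ on row $i$. If $i=0$, the defender wins exactly when this claim is true.

**Test.** If $i>0$, the attacker announces $d\in\mathbb K^\mu$. The defender announces a univariate polynomial $h$ of degree at most $\mu$ with $h(0)=v$. The attacker announces $a,r\in\mathbb K$ with $u+ad=\lambda_i(r)$, and she wins exactly when $h(a)\ne g_i(r)$.

**Case $w\notin\mathcal L$.** The defender chooses each $r_t$ uniformly and answers truthfully, with $h(a)=P_i(u+ad)$. He can lose only if some $g_t\ne P_t\circ\lambda_t$ agrees with $P_t\circ\lambda_t$ at $r_t$. This has probability at most $\mu^2/|\mathbb K|\le\varepsilon$.

**Case $w\in\mathcal L$.** The attacker chooses each $\lambda_t$ uniformly and sets $g_t=P_t\circ\lambda_t$. The current claim is then false throughout the bisection, and she keeps it false during the descent.

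Her messages so far depend on $\lambda_t$ only through $\lambda_t(r_t)$. Hence $y=\lambda_i(r_i+1)$ is uniform given the defender's view. She draws a uniform $a\ne0$ and announces $d=(y-u)/a$, which is independent of $a$ given that view. The polynomials $h$ and $a\mapsto P_i(u+ad)$ differ at 0. So with $r=r_i+1$ she wins, except with probability $\mu/(|\mathbb K|-1)\le\varepsilon$. ∎

### D. Proof of Theorem 3

Apply Lemma 1 with error $\varepsilon/2$ and build the race of Section 5, which does not depend on $\delta$. For large $c$, the theorem follows from Lemmas 5 and 6, because $N2^{-R}\le\varepsilon/4$. All constants in $O(\cdot)$ below are absolute.

By Lemma 2, the first $5Jm$ moves are $s$-balanced, except with probability $O(1/K)$. We call this event *balance*. When it holds, all moves considered below are among these. Note that $s\le\Delta/4$.

For any bit string $\beta$, monotonicity gives two implications:

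- if $U_{i,\beta_i}=1$ for all $i$, then $C^+(U)\ge C(\beta)$;
- if $U_{i,1-\beta_i}=0$ for all $i$, then $C^+(U)\le C(\beta)$.

**Lemma 5.** *If the defender can win $\Gamma$ with probability at least $1-\varepsilon/2$, then $\mathrm{val}\le\varepsilon/2+O(J/K)$.*

Proof. The defender sweeps the tribes block by block, spending one move on each. If the current tribe has an open flag, he tries to patch it. Otherwise he tries one of its hidden vulnerabilities, chosen uniformly and afresh on every turn.

A tribe is *missed* if the vulnerability he patches was already exploited. Only missed tribes can ever be complete, so we may count all of them as complete. The score and signals of a block are then fixed when its sweep ends.

**Bits.** During the sweep, a play $\beta$ of $\Gamma$ is formed.

- For a defense bit, he draws $\beta_i$ from his strategy in $\Gamma$. He sweeps half $1-\beta_i$ first in each of its blocks.
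- For a public bit, $\beta_i=0$ if $U_{i,0}$ holds, and $\beta_i=1$ otherwise. He observes this, since flags are observable.
- For a secret bit, $\beta_i$ is defined in the same way, and he does not use it.

An attacker in $\Gamma$ can generate the same play by simulating the race, because the sweep depends only on defense bits already announced. Hence $\Pr(C(\beta)=1)\le\varepsilon/2$.

**Scores.** Let $x_t$ be the number of exploited hidden vulnerabilities in the $t$-th tribe when he makes his $t$-th move. The conditional probability $\nu_t$ of a miss is at most $x_t/s$. Under balance, the attacker has made at most $t+s$ moves by then. So $x_1+\dots+x_t$ plus the number of exploited flags in the first $t$ tribes is at most $t+s$.

Consider the martingale $\sum_t([\text{tribe }t\text{ is missed}]-\nu_t)$, stopped before $\sum\nu_t$ exceeds $2JK$. Under balance it is never stopped. Its variance is at most $2JK$, so by Kolmogorov's inequality it stays below $K/200$, except with probability $O(J/K)$. Outside these exceptional events,
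$$\text{the first }t\text{ tribes have score at most }t+s+sK/200\le t+\Delta\quad\text{for all }t. \tag{1}$$

**Signals.** Suppose that (1) holds and $f=1$. No $D_j$ exceeds $\Delta$, so all $D_j\ge-\Delta$ and $C^+(U)=1$. By (1), each block has score at most $1.02m$, and the half swept first has score at most $0.52m$.

For a defense bit, this rules out $U_{i,1-\beta_i}$, which needs score $0.7m$ in such a half. The two signals of a public bit together need score $1.1m$. The two signals of a secret bit together need $1.4K-1$ complete tribes, since lines of different slopes share one point. Both are impossible. Thus $U_{i,1-\beta_i}=0$ for all $i$, and $C(\beta)=1$. ∎

**Lemma 6.** *If the attacker can win $\Gamma$ with probability at least $1-\varepsilon/2$, then $\mathrm{val}\ge1-\varepsilon/2-N2^{-R}-O(J^2/K)$.*

Proof. A tribe is *intact* if none of its vulnerabilities is patched. Put $\eta=1/(400J)$.

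**Strategy.** The attacker plays one phase per block, and a phase consists mainly of *slots* of $s+1$ of her moves. At the start of a slot she selects an intact tribe of the block. She uses the first $s$ moves on its hidden vulnerabilities and the last on its flag. Whenever the required vulnerability is absent or not open, she idles and tosses the coin privately.

The phase ends when, at a slot boundary, at most $\eta m$ tribes of the block are intact. She stops after phase $J$ or after $(J+1)m$ of her moves, whichever comes first, and then propagates. There are at most $(J+1)K$ slots.

She draws the public and secret bits $\beta_i$ from her strategy in $\Gamma$. For a defense bit, she sets $\beta_i=0$ if $U_{i,0}$ holds after its phases, and $\beta_i=1$ otherwise. A phase begins as follows.

- In a public block with $\beta_i=0$, she exploits open flags until she has at least $0.4m$ or none is open. If $\beta_i=1$, she goes directly to the slots.
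- In a defense block, she draws a uniformly random half $L$.
- In a secret block, she draws a uniformly random line $L$ with slope in class $\beta_i$.

In each of the first $3K/4$ slots of a defense or secret block, she selects uniformly among the intact tribes of $L$, provided that there are at least $|L|/10$ of them. In all other cases she selects uniformly among all intact tribes of the block.

**Independence.** Fix a defender strategy. In a defense or secret phase, nothing she does is observable, and slot boundaries depend only on the coins. Condition on the earlier history, all coins and the defender's randomness. Then his moves in the phase and the length of the phase are fixed, whatever $L$ and the selected tribes are. In a public block, his moves within one slot are fixed in the same way given the history before the slot, since the flag comes last.

A defender in $\Gamma$ can therefore simulate the race without knowing the secret bits. He omits $L$ and the selections in secret blocks, and simulates everything else, including the values of the defense bits. If she stops early, he finishes $\Gamma$ arbitrarily. Hence $\Pr(C(\beta)=0)\le\varepsilon/2$.

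**Spoiled Slots.** A slot is *spoiled* if its tribe was selected before, or is patched by one of the first $3s$ defender moves in the slot. Under balance he makes at most $2s+1\le3s$ moves in a slot, so every finished unspoiled slot completes a new tribe.

Each tribe lies in $L$ with probability $|L|/m$. Under the conditioning above, a given tribe is therefore selected in a given slot with probability at most $10/m+1/(\eta m)\le2/(\eta m)$. So a patch spoils the slot with probability at most $6/(\eta K)$. Every selection is from at least $K^3/10$ tribes, so a repeat has probability at most $10(J+1)/K^2$.

The expected number of spoiled slots is thus $O(J^2)$. By Markov's inequality there are at most $K/1000$, except with probability $O(J^2/K)$.

**Unlucky Blocks.** Consider a defense or secret phase that lasts at least $3K/4$ slots, and let $X$ be the set of intact tribes of the block after that many slots. Call the block *unlucky* if $|X|\ge m/5$ but $|X\cap L|<|L|/10$. Under the conditioning above, $X$ is fixed.

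A defense block is unlucky with conditional probability at most $1/2$, since one half contains at least half of $X$. So the probability that some defense bit has all its blocks unlucky is at most $N2^{-R}$.

The points of a uniformly random non-vertical line are pairwise independent. If $|X|\ge m/5$, then $|X\cap L|$ has mean at least $K^3/5$ and variance at most $K^3/4$. Restricting the slope to one class at most doubles probabilities. By Chebyshev's inequality, a secret block is unlucky with probability at most $50/K^3$.

Assume from now on that balance holds, at most $K/1000$ slots are spoiled, no secret block is unlucky, each defense bit has a block that is not unlucky, and $C(\beta)=1$. We show that $f=1$. We may also assume that all $D_j\le\Delta$, since otherwise $f=1$ already.

**Scores.** She loses at most one move per slot, and at most $s+1$ moves per spoiled or unfinished slot. So her score trails her number of moves by at most
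$$(J+1)K+(s+1)(K/1000+1)\le\Delta/2 .$$
If she had made $(J+1)m$ moves, then $D_J\ge m-\Delta/2>\Delta$. Hence all phases end.

By the end of phase $j$, the defender has made at least $j(1-\eta)m\ge jm-\Delta/4$ moves in blocks $1,\dots,j$. By balance she has made at least $jm-\Delta/2$ moves, all in phases $1,\dots,j$. Thus $D_j\ge-\Delta$.

Conversely, $D_j\le\Delta$ shows that she has made at most $jm+3\Delta/2$ moves by then, so he has made at most $jm+7\Delta/4$. Hence he has made at most $2\Delta=0.02m$ moves in any block before its phase begins.

**Signals.** Consider a public block with $\beta_i=0$. By the time she has made $\lceil0.4m\rceil$ moves there, he has patched at most $0.43m$ flags. She does not run out of flags, so $U_{i,0}$ holds.

In every other phase, he makes at most $0.76m$ moves during the first $3K/4$ slots. At least $m/5$ tribes stay intact, so all these slots take place. At least $0.7K$ of them complete new tribes, which gives $U_{i,1}$ for a public bit with $\beta_i=1$.

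In a defense or secret block that is not unlucky, all these tribes lie in $L$. This gives $U_{i,\beta_i}$ for each secret bit. It gives one of the two signals for each defense bit, and so $U_{i,\beta_i}$ by the definition of $\beta_i$. Therefore $C^+(U)=1$ and $f=1$. ∎

### E. Proof of Corollaries 1 and 2

**Lemma 7.** *Let $V_T$ be the value of a $\delta$-uniform race that is stopped after $T$ turns of each player and pays $f$ of the exploited set. Then $V_T\le\mathrm{val}\le V_T+n/(\delta T)$.*

Proof. For the first inequality, the attacker plays optimally for $T$ turns and then propagates.

For the second, the defender simulates an optimal strategy for the stopped race. Whenever it idles or asks for a patch that he has already made, he tries some unpatched vulnerability instead, if one exists. He hides these extra patches from the simulation, and supplies the outcomes of its redundant attempts by private coins. An attacker in the stopped race could simulate the extra patches herself, so the expected payoff after $T$ turns is at most $V_T$. By Markov's inequality, everything is patched by then, except with probability $n/(\delta T)$. ∎

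**Upper Bounds.** Take $T=10n/\delta$. The stopped race has perfect recall and a game tree of exponential size, so $V_T$ is computable in exponential time [6]. For a perfect race, depth-first backward induction computes $V_T$ in polynomial space. If moreover $\delta\le1/(10\sqrt n)$, Theorem 1 gives $|\mathrm{val}-\mathrm{risk}|<0.08$. A constant number of random evaluations of $f$ then solves the problem with bounded error.

**Lower Bounds.** Theorem 2 gives $n\le c'N^6\delta^{-2}$ for a constant $c'$. For $\alpha<1/2$, choose $1/\delta$ polynomial in $N$ with $\delta^{1-2\alpha}\le(c'N^6)^{-\alpha}$. Then $\delta\le n^{-\alpha}$. In Theorem 3 the graph does not depend on $\delta$, so we may take $\delta=n^{-\lceil\alpha\rceil}$. This proves Corollary 1.

For Corollary 2, apply Theorem 3 with error $\varepsilon/2$, followed by the assumed transformation. The resulting game has value above $1/2$ if $w\in\mathcal L$, and below $1/2$ otherwise, with margin $\varepsilon/2$. Depth-first backward induction decides which case holds in polynomial space, so EXPTIME ⊆ PSPACE. ∎
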